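\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{An Optimal Approach for Aligning Tasks in Multitask Learning\\ under Any Discriminator Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial multitask learning trains a shared feature extractor so that a discriminator cannot tell the tasks apart. Existing guarantees pay for estimating every pairwise divergence, a cost that does not decrease when tasks are added. In this paper, we determine the true statistical cost of alignment. For every discriminator class we define an \emph{alignment complexity}, and we prove that it equals the minimax alignment error up to constant factors. The result assumes bounded density ratios between tasks, and covers the regime in which no task has enough data to learn the extractor alone. Its main ingredient is a general converse to the second moment method of minimax testing. We then compute the complexity for the Wasserstein distance and for $\calH$-divergences. With $T$ tasks, $m$ examples per task, $e^p$ candidate extractors and $s\geq5$ features, the optimal Wasserstein error is $(p/(Tm^2))^{1/s}+\sqrt{p/(Tm)}$, even without bounded ratios, whereas the usual adversarial loss can stall at $m^{-1/s}$. When $m$ is bounded, linear discriminators have a slower rate than the Wasserstein distance. For some classes of VC dimension $d$, nothing beats $\sqrt{d/m}$ until $T$ is exponential in $d$.
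\end{abstract}

\section{Introduction}
Multitask learning (MTL) is most useful when there are many tasks and each of them is small, as with the users of a service or the clinics of a health network. No task can train a feature extractor by itself, but the tasks can do so together. For the supervised loss this effect is well understood: the cost of the shared extractor is divided by the number of tasks \cite{baxter,maurer}.

Many methods add an adversarial loss, which asks that the features have the same distribution on every task \cite{ganin,liu}. Shui et al.~\cite{shui} justified this loss by bounding the multitask risk with a weighted average of pairwise divergences, measured by the $\calH$-divergence or the Wasserstein distance. Their Adversarial Multitask Neural Network (AMTNN) minimizes the empirical version of this average. The passage from true to empirical divergences costs a term $C_2$. With $m$ examples per task, this term is at least of order $\sqrt{d/m}$ for VC dimension $d$, and of order $m^{-1/s}$ for the Wasserstein distance in dimension $s$. It does not decrease with the number of tasks.

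This leaves two questions. Can many small tasks be aligned when none of their pairwise divergences can be estimated? And how does the answer depend on the similarity metric?

We answer both for all discriminator classes at once. We first define the alignment complexity of a class, an extremal quantity that involves only pairwise correlations between distribution shifts. We then construct a loss that bounds the true average divergence, with this complexity in place of $C_2$ (Theorem~\ref{thm:upper}). Next we show that no learner does better by more than a constant factor, when density ratios are bounded and each task is too small to learn the extractor (Theorem~\ref{thm:minimax}). Finally we compute the complexity, without logarithmic gaps, for the Wasserstein distance and for linear discriminators, and we bound it for all VC classes (Theorems~\ref{thm:wass} and~\ref{thm:vc}). Our results are statistical: we do not claim that the general loss can be computed efficiently.

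\section{Related Work}

\paragraph{Multitask learning and adversarial losses}
The bounds of \cite{shui} extend two-domain bounds for the $\calH$-divergence \cite{bendavid} and the Wasserstein distance \cite{redko}, all of which use plug-in estimates of the divergence. Alignment does not by itself control the joint optimal error that also appears in these bounds \cite{zhao}, and we do not address that term. The limits of learning which labelled tasks to pool are studied in \cite{hk,hx}. For mean estimation in a Hilbert norm, \cite{bfm} find similar tasks by using the fact that testing is easier than estimation. That fact is also behind our rates.

\paragraph{Distribution testing}
The closest results concern particular metrics. For total variation on a finite set, testing whether many distributions are equal is studied in \cite{lrr,dk}, and optimal high-confidence independence tests are given in \cite{dgkpp}. Wasserstein testing is reduced to discrete testing on nested grids in \cite{doba}. One upper bound below, Theorem~\ref{thm:wass}(b), is a direct combination of these two ideas. We know of no earlier characterization for arbitrary discriminator classes, nor of the rates in Theorem~\ref{thm:vc}.

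\paragraph{Second moment method}
Bounding the second moment of a mixture likelihood ratio is the classical way to prove testing lower bounds \cite{ingster}. A matching test is normally designed for each problem separately. We show that in our setting a matching test always exists. We use reverse hypercontractivity on product spaces \cite{mos}, in a way that resembles Wang's Harnack inequality \cite{wang}, and the duality between entropy and Brascamp--Lieb inequalities \cite{carlen}.

\section{Preliminaries}
There are $T\geq2$ tasks with input distributions $\D_1,\dots,\D_T$ on a space $\calX$. Independently, each task supplies a Poisson$(m)$ number of i.i.d.\ unlabelled examples, where $m\geq1$. Thus $m$ is the mean sample size \emph{per task}. Fixed samples of size $2m+\log(T/\delta)$ can simulate this model by subsampling, except with probability $\delta$.

The learner knows a finite class $\Phi$ of feature extractors $\phi:\calX\to\Z$, for example networks with finite-precision weights. We write $p=\log|\Phi|$. Let $P_t^\phi$ be the law of $\phi(x)$ for $x\sim\D_t$, and let $\bar P^\phi=\frac1T\sum_tP_t^\phi$. An extractor is \emph{aligned} if $P_1^\phi=\dots=P_T^\phi$. The tasks have \emph{overlap} $B\geq2$ if
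\begin{equation*}
P_t^\phi\leq B\,\bar P^\phi\qquad\text{for all } t \text{ and all }\phi\in\Phi .
\end{equation*}
This holds for every $\Phi$ if the input distributions satisfy the same inequality. The learner knows $B$.

\section{Similarity Measures}
A \emph{discriminator class} is a set $\F$ of measurable functions $\Z\to[0,1]$, scaled so that $\sup_{f,z,z'}|f(z)-f(z')|=1$. We assume that suprema over $\F$ are measurable. The similarity metric and the \emph{misalignment} of an extractor are
\begin{equation*}
d_\F(P,Q)=\sup_{f\in\F}|\E_Pf-\E_Qf|,\qquad \Delta(\phi)=\frac1{T^2}\sum_{t,i=1}^Td_\F(P_t^\phi,P_i^\phi).
\end{equation*}

\paragraph{$\calH$-divergence} Here $\F$ is a class of binary functions. It may be a class of task classifiers, or the class of disagreements between two members of $\calH$ as in \cite{shui}.

\paragraph{Wasserstein distance} Here $\Z=[0,1]^s$ with the sup-norm, and $\F$ consists of the $1$-Lipschitz functions into $[0,1]$, so that $d_\F=W_1$. The Euclidean norm changes $W_1$ by a factor of at most $\sqrt s$.

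\paragraph{Alignment complexity} Let $\mu$ be a probability measure on $\Z$. A \emph{shift} of $\mu$ is a function $\theta:\Z\to[-1,1]$ with $\E_\mu\theta=0$. It describes the distribution $(1+\theta)\mu$. We write $\ip{\theta}{\theta'}=\E_\mu[\theta\theta']$ and
\begin{equation*}
\|\theta\|_\F=\sup_{f\in\F}|\ip\theta f|=d_\F\big((1+\theta)\mu,\mu\big).
\end{equation*}
For a random shift $\theta$, the symbol $\theta'$ always denotes an independent copy.

\begin{definition}
For $m,\gamma>0$, the \emph{alignment complexity} $\A_\F(m,\gamma)$ is the supremum of the numbers $a$ for which there are a measure $\mu$ and a random shift $\theta$ of $\mu$ such that
\begin{equation}\label{eq:def}
\|\theta\|_\F\geq a\ \text{ almost surely},\qquad \E\cosh\big(m\ip{\theta}{\theta'}\big)\leq e^\gamma .
\end{equation}
\end{definition}
The complexity is large when the discriminators detect many shifts that are nearly orthogonal to each other. It is nonincreasing in $m$ and nondecreasing in $\gamma$. Multiplying either argument by a constant changes it by at most a constant factor (Lemma~\ref{lem:scale}).

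\section{Theoretical Guarantees}
Our first result bounds the true divergences by an observable loss $\hat E(\phi)\in[0,1]$, which is defined in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:upper}
Let $\F$ be any discriminator class, and suppose that the tasks have overlap $B$. For $\delta\in(0,1)$, put
\begin{equation*}
\gamma=\frac{\log(4|\Phi|/\delta)+m}{T},\qquad \A=\A_\F(m,\gamma).
\end{equation*}
With probability at least $1-\delta$, the following holds for all $\phi\in\Phi$ and all weights $\alpha_{t,i}\geq0$ whose rows sum to $1$. If $\kappa$ is the largest column sum, then
\begin{equation*}
\frac1T\sum_{t,i=1}^T\alpha_{t,i}\,d_\F(P_t^\phi,P_i^\phi)\leq 8(1+\kappa)B\,\Big(\underbrace{\hat E(\phi)}_{\text{Calibrated loss}}+\underbrace{88\,\A}_{\text{Complexity}}\Big).
\end{equation*}
On the same event, $\hat E(\phi)\leq72\,\A$ for every aligned $\phi\in\Phi$.
\end{theorem}

Theorem~\ref{thm:upper} can be used in three ways.
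\begin{itemize}
\item The left side is the true divergence term in the analysis of \cite{shui}. The right side can therefore replace their empirical distance and their term $C_2$. The extractor and the weights may both depend on the data.
\item The set $\{\phi:\hat E(\phi)\leq72\A\}$ contains every aligned extractor, and all its members satisfy $\Delta(\phi)\leq2560B\A$. The supervised loss can be minimized over this set.
\item Suppose that $P_t^\phi\leq BP_i^\phi$ for all $t,i,\phi$. A union bound then applies the theorem to all groups of tasks at once. For a group of $n\geq2$ tasks it gives $\gamma\leq(\log(4T|\Phi|/\delta)+m)/n+\log(eT/n)$. Groups of similar tasks can thus be selected from the data too.
\end{itemize}

We next show that the complexity term cannot be improved. Let $\varepsilon^*$ be the infimum of the numbers $\varepsilon$ with the following property. For every class $\Phi$ of size $e^p$, on any input space, some learner returns $\hat\phi\in\Phi$ with $\Delta(\hat\phi)\leq\varepsilon$ with probability at least $2/3$, whenever the tasks have overlap $B$ and $\Phi$ contains an aligned extractor.

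\begin{theorem}\label{thm:minimax}
There is a universal constant $C$ such that, for every discriminator class $\F$, all $T\geq2$, $m\geq1$, $B\geq2$, and every integer $e^p\geq16$,
\begin{equation*}
\frac1{18}\,\A_\F\Big(m,\frac pT\Big)\ \leq\ \varepsilon^*\ \leq\ CB\,\A_\F\Big(m,\frac{p+m}T\Big).
\end{equation*}
In particular, if $m\leq p$ and $B$ is a constant, then $\varepsilon^*\asymp\A_\F(m,p/T)$, with constants that do not depend on $\F$.
\end{theorem}

\paragraph{Remark} The condition $m\leq p$ says that one task is too small to learn $\Phi$ alone. Exact alignment can be relaxed slightly, as we show after the proof of Theorem~\ref{thm:upper}. The overlap assumption is unnecessary for the Wasserstein distance. For general $\F$ it cannot be dropped, as we show after the proof of Theorem~\ref{thm:vc}.

\section{Calibrated Adversarial Loss}\label{sec:alg}
AMTNN fits one discriminator to each pair of tasks, and these discriminators overfit when $m$ is small. Our adversary sees the pooled features but not their task indices. It finds the mixture of shifts that is hardest to detect, and this mixture determines a single score that is applied to every task.

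List all the examples in random order as $(x_j,t_j)_{j\leq M}$, where $t_j$ is the task index. Fix $\phi$, put $z_j=\phi(x_j)$, and let $\hat\mu$ be the empirical measure of the $z_j$. Task $t$ is described by the vector
\begin{equation*}
S_t=(\mathbf 1\{t_j=t\})_{j\leq M}\in\{0,1\}^M .
\end{equation*}
Let $Q_0$ be the law of $M$ independent Bernoulli$(1/T)$ bits. For a function $v:\{z_1,\dots,z_M\}\to[-1,1]$, define
\begin{equation*}
\theta_v=\frac{v-\E_{\hat\mu}v}{2},\qquad L_v(y)=\prod_{j=1}^M\Big(1+\frac{v(z_j)}4\cdot\frac{Ty_j-1}{T-1}\Big).
\end{equation*}
Then $\theta_v$ is a shift of $\hat\mu$. The function $L_v$ is the density, with respect to $Q_0$, of independent bits with means $(1+v(z_j)/4)/T$.

\begin{algorithm}[h]
\caption{Calibrated adversarial loss of an extractor $\phi$}
\begin{algorithmic}[1]
\REQUIRE The examples, the overlap $B$, and the numbers $\gamma$ and $\A$ of Theorem~\ref{thm:upper}
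\ENSURE The loss $\hat E(\phi)$, which is set to $0$ if $M=0$
\STATE Put $\tau=\gamma/(12\A)$.
\STATE Let $g_0$ be the element of least $L^2(Q_0)$ norm in the convex hull of the functions $e^{-\tau\|\theta_v\|_\F}L_v$. Put $g=g_0/\|g_0\|$.
\STATE For $S\in\{0,1\}^M$, form $Y$ by independently keeping each bit with probability $1/(4B)$ and otherwise redrawing it from Bernoulli$(1/T)$. Put $\psi(S)=\big(\E[g(Y)^2\mid S]\big)^{1/2}$.
\STATE Return $\frac1{\tau T}\sum_{t=1}^T\log\psi(S_t)$, clipped to $[0,1]$.
\end{algorithmic}
\end{algorithm}

The convex hull in line 2 is compact and consists of positive functions, so the loss is well defined. The function $g$ has a large mean under every large shift, but this mean might come only from rare events. Line 3 removes that possibility.

\section{Rates for the Two Metrics}
In this section $m\geq1$ and $0<\gamma\leq m$. By Theorem~\ref{thm:minimax}, each formula gives the minimax error for $m\leq p$ and constant $B$ when we set $\gamma=p/T$.

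\subsection{Wasserstein distance}
\begin{theorem}\label{thm:wass}
Let $d_\F=W_1$ on $[0,1]^s$ with $s\neq4$. The constants below depend only on $s$.
\begin{enumerate}
\item[(a)] $\displaystyle \A_\F(m,\gamma)\asymp\Big(\frac\gamma{m^2}\Big)^{1/\max\{s,4\}}+\sqrt{\frac\gamma m}$.
\item[(b)] If $m\leq p$, $|\Phi|\geq16$ and $\Phi$ contains an aligned extractor, then this error, with $\gamma=p/T$, is attained with probability $2/3$ without any overlap assumption.
\item[(c)] There are two extractors, one of them aligned, and tasks with overlap $2$, such that the following holds with probability tending to $1$ as $T\to\infty$. The extractor that minimizes the average empirical $W_1$ distance between nonempty tasks has $\Delta\geq c\,m^{-1/s}$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion} The term $m^{-1/s}$ in \cite{shui} is a real limitation of the plug-in loss with uniform weights, but a different loss avoids it. For $s\geq5$ the effective sample size is $Tm^2/p$. Alignment is possible even with one example per task on average.

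\subsection{$\calH$-divergence}
For an integer $d\geq3$, define
\begin{equation*}
r_d(m,\gamma)=\min\Big\{\Big(\frac\gamma{m^2}\Big)^{1/(d+2)},\ \frac{\gamma^{1/(2d)}}{\sqrt m}\Big\}+\sqrt{\frac\gamma m}.
\end{equation*}

\begin{theorem}\label{thm:vc}
Let $\F$ be a binary discriminator class and let $d\geq3$.
\begin{enumerate}
\item[(a)] If $\F$ induces at most $C_1n^d$ labellings on any $n$ points, then $\A_\F(m,\gamma)\leq C\,r_d(m,\gamma)$, where $C$ depends only on $C_1$ and $d$. This covers every class of VC dimension $d$.
\item[(b)] For halfspaces in $\R^d$, $\A_\F(m,\gamma)\asymp r_d(m,\gamma)$, with constants depending only on $d$.
\item[(c)] If $\F$ contains the parities on $\{0,1\}^d$ and $\gamma\geq2^{-d/2}$, then $\A_\F(m,\gamma)\geq\frac14\min\{1,\sqrt{d/m}\}$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion} For estimating a divergence, linear discriminators have the rate $m^{-1/2}$ and the Wasserstein distance suffers from the dimension. For aligning many small tasks, the order is reversed. With $s\geq5$ features and bounded $m$, an error of $\varepsilon$ takes about $p\,\varepsilon^{-s}$ tasks in Wasserstein distance and about $p\,\varepsilon^{-(s+2)}$ tasks for linear discriminators. Apart from their common term $\sqrt{\gamma/m}$, the two rates cross at $T\asymp p\,m^{s-4}$.

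The parities have VC dimension $d$, and two-layer threshold networks with $d$ hidden units compute them. Part (c) thus shows that, over all VC classes, the term $\sqrt{d/m}$ cannot be improved by any method while $T\leq p\,2^{d/2}$.

\section{Conclusion}
We characterized the statistical cost of aligning many small tasks, for every discriminator class, by one complexity measure. The benefit of additional tasks is governed by how many nearly orthogonal shifts the discriminators detect, and it can differ greatly from what estimation rates suggest. A general characterization remains open when $m>p$, when the tasks do not overlap, and when no extractor is close to aligned. It is also open for which classes the optimal rate can be reached efficiently.

\newpage
\section*{Theoretical tools}
We use two elementary facts repeatedly. First, for $k\geq1$,
\begin{equation}\label{eq:cosh}
\cosh(kx)\geq(\cosh x)^k,\qquad \cosh(kx)-1\geq k^2(\cosh x-1).
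\end{equation}
Second, let $v,v'$ be i.i.d.\ bounded random vectors in a Hilbert space, and let $\Pi$ be an orthogonal projection. For every integer $k\geq1$,
\begin{equation}\label{eq:tensor}
\E\ip v{v'}^k=\|\E v^{\otimes k}\|^2\geq\|\E(\Pi v)^{\otimes k}\|^2=\E\ip{\Pi v}{\Pi v'}^k\geq0 .
\end{equation}

\subsection*{Properties of the alignment complexity}
\begin{lemma}\label{lem:scale}
For $k\geq1$, both $\A_\F(m/k,\gamma)$ and $\A_\F(m,k\gamma)$ are at most $\sqrt k\,\A_\F(m,\gamma)$. Moreover, $\A_\F(m,\gamma)\geq\frac12\min\{1,\sqrt{\gamma/m}\}$.
\end{lemma}
\begin{proof}
For the first claim, replace $\theta$ by $\theta/\sqrt k$, and note that $\E\cosh(X/k)\leq(\E\cosh X)^{1/k}$ by (\ref{eq:cosh}) and Jensen's inequality. For the second, let $\mu$ be uniform on two points at which some $f\in\F$ differs by almost $1$. Let $\theta$ take the values $\pm b$ there, with $b=\min\{1,\sqrt{\gamma/m}\}$. Then $\|\theta\|_\F$ is almost $b/2$, and $\cosh(mb^2)\leq e^\gamma$.
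\end{proof}

\begin{lemma}\label{lem:mgf}
If $a>\A_\F(m,\gamma)$, then every random shift $\theta$ of every measure satisfies
\begin{equation*}
\Big(\E\, e^{\gamma\|\theta\|_\F/(4a)}\Big)^2\leq e^\gamma\,\E\cosh\big(m\ip\theta{\theta'}\big).
\end{equation*}
\end{lemma}
\begin{proof}
For $i\geq0$, let $\Omega_i=\{2^ia\leq\|\theta\|_\F<2^{i+1}a\}$ and $\pi_i=\Proba(\Omega_i)$. If $\pi_i>0$, let $\E_i$ denote expectation with both copies conditioned on $\Omega_i$. On this event $2^{-i}\theta$ is a shift of size at least $a$. Hence $\E_i\cosh(4^{-i}m\ip\theta{\theta'})>e^\gamma$ by the definition of $\A_\F$. Both inequalities of (\ref{eq:cosh}) with $k=2^i$, together with Jensen's inequality, give
\begin{equation*}
\E_i\cosh(m\ip\theta{\theta'})-1\geq u_i:=4^i(e^{2^i\gamma}-1).
\end{equation*}
Since $\cosh\geq1$, we obtain $\E\cosh(m\ip\theta{\theta'})\geq1+\sum_i\pi_i^2u_i$. By the Cauchy--Schwarz inequality,
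\begin{equation*}
\E e^{\gamma\|\theta\|_\F/(4a)}\leq e^{\gamma/4}+\sum_i\pi_i(e^{2^i\gamma/2}-1)
\leq\Big(1+\sum_i\pi_i^2u_i\Big)^{1/2}\Big(e^{\gamma/2}+\sum_i\frac{(e^{2^i\gamma/2}-1)^2}{u_i}\Big)^{1/2}.
\end{equation*}
The $i$th term of the last sum is $4^{-i}\tanh(2^i\gamma/4)\leq2^{-i}\gamma/4$. Finally, $e^{\gamma/2}+\gamma/2\leq e^\gamma$.
\end{proof}

\subsection*{From second moments to tests}
Inequality (\ref{eq:rhc}) is a case of reverse hypercontractivity \cite{mos}. We include a short proof.

\begin{lemma}\label{lem:rhc}
Let $(X_j,Y_j)_{j\leq n}$ be independent pairs. Suppose that the law of each pair is at least $3/4$ times the product of its marginals. Then every bounded $h\geq0$ with $\E h(X)>0$ satisfies
\begin{equation}\label{eq:rhc}
\E\,\frac1{\E[h(X)\mid Y]}\leq\Big(\E\sqrt{h(X)}\Big)^{-2}.
\end{equation}
Consequently, if $g>0$ is bounded away from $0$ and $\infty$, and $\psi(X)=(\E[g(Y)^2\mid X])^{1/2}$, then
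\begin{equation}\label{eq:harnack}
\E\,\frac1{\psi(X)}\leq\frac1{\E g(Y)} .
\end{equation}
\end{lemma}
\begin{proof}
By monotone convergence we may assume that $h$ is bounded away from $0$. First let $n=1$. Normalize $\E h(X)=1$ and put $u=\sqrt{h(X)}$. The assumption gives $\E[h(X)\mid Y]=\frac34+\frac14\E[h(\tilde X)\mid Y]$ for some $\tilde X$ with the law of $X$. By Jensen's inequality, the left side of (\ref{eq:rhc}) is at most $\E[4/(3+u^2)]$. Now
\begin{equation*}
\frac4{3+u^2}=1-\frac{u-1}2+\frac{(u-1)^3}{2(3+u^2)}\leq1-\frac{u-1}2+\frac{(u-1)^2}4 .
\end{equation*}
Since $\E u^2=1$, the right side has mean $2-\E u\leq(\E u)^{-2}$.

For general $n$, write $\|h\|_r=(\E h^r)^{1/r}$ and $Kh=\E[h(X)\mid Y]$. The claim is $\|Kh\|_{-1}\geq\|h\|_{1/2}$. Suppose that it holds for two independent blocks, with operators $K_1$ and $K_2$, and put $H(x_2)=\|h(\cdot,x_2)\|_{1/2}$. The functional $\|\cdot\|_{1/2}$ is concave on nonnegative functions, so for each $y_2$,
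\begin{equation*}
\|K_1K_2h(\cdot,y_2)\|_{-1}\geq\|K_2h(\cdot,y_2)\|_{1/2}\geq K_2H(y_2).
\end{equation*}
Taking $\|\cdot\|_{-1}$ in $y_2$ gives $\|K_1K_2h\|_{-1}\geq\|H\|_{1/2}=\|h\|_{1/2}$. Induction proves (\ref{eq:rhc}).

For (\ref{eq:harnack}), take $h=\psi^{-2}$, so that $\E[g(Y)^2h(X)]=1$. By Cauchy--Schwarz and (\ref{eq:rhc}),
\begin{equation*}
(\E g(Y))^2\leq\E\big[g(Y)^2\,\E[h(X)\mid Y]\big]\cdot\E\frac1{\E[h(X)\mid Y]}\leq\Big(\E\frac1{\psi(X)}\Big)^{-2}.\qedhere
\end{equation*}
\end{proof}

\subsection*{Decoupling the tasks}
Given the pooled features, the vectors $S_t$ are dependent, because each example belongs to exactly one task. This dependence costs only a constant.

\begin{lemma}\label{lem:dec}
Let $t_1,\dots,t_M$ be independent random elements of $\{1,\dots,T\}$, with arbitrary laws, and let $S_t=(\mathbf 1\{t_j=t\})_j$. For all positive functions $h_t$,
\begin{equation*}
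\E\prod_th_t(S_t)^{1/6}\leq\prod_t\big(\E h_t(S_t)\big)^{1/6}.
\end{equation*}
\end{lemma}
\begin{proof}
Put $D(a,b)=a\log(a/b)-a+b$. On $[0,1]^2$ we have $(a-b)^2/2\leq D(a,b)\leq(a-b)^2/b$. The binary relative entropy $\mathrm{kl}(a,b)=D(a,b)+D(1-a,1-b)$ is therefore at most $5D(a,b)$ when $b\leq1/2$. For probability vectors $\nu$ and $\pi$ we have $\sum_tD(\nu_t,\pi_t)=\KL(\nu\|\pi)$. At most one index has $\pi_t>1/2$, and for it $\mathrm{kl}(\nu_t,\pi_t)\leq\KL(\nu\|\pi)$ by data processing. Hence
\begin{equation*}
\sum_t\mathrm{kl}(\nu_t,\pi_t)\leq6\,\KL(\nu\|\pi).
\end{equation*}
Let $P$ be the law of $(t_j)_j$, let $Q\ll P$, and let $P^{(t)},Q^{(t)}$ be the corresponding laws of $S_t$. The chain rule and convexity give
\begin{equation*}
\sum_t\KL(Q^{(t)}\|P^{(t)})\leq\sum_j\sum_t\E_Q\,\mathrm{kl}\big(Q(t_j=t\mid t_1,\dots,t_{j-1}),P(t_j=t)\big)\leq6\,\KL(Q\|P).
\end{equation*}
Applying the Gibbs variational formula twice, we conclude that
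\begin{equation*}
\log\E\prod_th_t^{1/6}=\sup_Q\Big\{\frac16\sum_t\E_Q\log h_t-\KL(Q\|P)\Big\}\leq\frac16\sum_t\log\E h_t.\qedhere
\end{equation*}
\end{proof}

\section*{Proof of Theorem 1}
Put $q=\log(4|\Phi|/\delta)$, so that $q\leq T\gamma$. If $Tm<8q$, then $\A>1/6$ by Lemma~\ref{lem:scale}, and both claims are trivial. Otherwise, Poisson tail bounds give $Tm/2\leq M\leq2Tm$ except with probability $2e^{-q}$. We condition on such a value of $M$, which is at least $2$. The pairs $(x_j,t_j)$ are then i.i.d.

Fix $\phi$ and drop it from the notation. Put $w_t=dP_t/d\bar P\in[0,B]$ and $v_t=(w_t-1)/B\in[-1,1]$. The $z_j$ are i.i.d.\ from $\bar P$. Given $z=(z_j)_j$, the $t_j$ are independent with $\Proba(t_j=t\mid z)=w_t(z_j)/T$. Steps 1 to 3 are conditional on $z$.

\paragraph{Step 1: the mean of $g$.} We claim that for every $v$,
\begin{equation}\label{eq:witness}
\E_{Q_0}[gL_v]\geq\exp\big(\tau\|\theta_v\|_\F-\gamma\big).
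\end{equation}
Since $\log(1+u)\geq u-u^2$ for $|u|\leq1/2$, and $M/(256(T-1)^2)\leq m/T\leq\gamma$, we have
\begin{equation*}
\E_{Q_0}[L_vL_{v'}]=\prod_j\Big(1+\frac{v(z_j)v'(z_j)}{16(T-1)}\Big)\geq\exp\big(b\ip v{v'}-\gamma\big),\qquad b=\frac M{16(T-1)}\geq\frac m{32}.
\end{equation*}
Here inner products are taken in $L^2(\hat\mu)$. By reweighting the convex combination that defines $g_0$, we can write $g_0=\E L_v/\E e^{\tau\|\theta_v\|_\F}$ for some finitely supported random $v$. Expand the exponential and apply (\ref{eq:tensor}) to the projection $v\mapsto2\theta_v$. This gives $\E e^{b\ip v{v'}}\geq\E\cosh(4b\ip{\theta_v}{\theta_{v'}})$, and so
\begin{equation*}
\|g_0\|^2\geq e^{-\gamma}\,\frac{\E\cosh\big(\frac m8\ip{\theta_v}{\theta_{v'}}\big)}{\big(\E e^{\tau\|\theta_v\|_\F}\big)^2}\geq e^{-2\gamma}.
\end{equation*}
The last step is Lemma~\ref{lem:mgf} with $m/8$ in place of $m$ and $a=3\A$. It applies because $3\A>\A_\F(m/8,\gamma)$ by Lemma~\ref{lem:scale}. The least-norm element of a convex set has inner product at least $\|g_0\|^2$ with every element of that set. Thus $e^{-\tau\|\theta_v\|_\F}\E_{Q_0}[gL_v]\geq\|g_0\|\geq e^{-\gamma}$, which is (\ref{eq:witness}).

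\paragraph{Step 2: the score of one task.} Let $X=S_t$, and let $Y$ be its noisy version from line 3 of the algorithm, with $\rho=1/(4B)$. The bit $Y_j$ has mean $(1+v_t(z_j)/4)/T$, so $Y$ has density $L_{v_t}$. Let $\beta$ be the Bernoulli$(1/T)$ law. The law of $X_j$ is at most $B\beta$, because $w_t\leq B$ and $B\beta(0)\geq1$. Hence, for all bits $x$ and $y$,
\begin{equation*}
\frac{\Proba(Y_j=y\mid X_j=x)}{\Proba(Y_j=y)}\geq\frac{1-\rho}{1-\rho+\rho B}\geq\frac34 .
\end{equation*}
So Lemma~\ref{lem:rhc} applies, and (\ref{eq:harnack}) and (\ref{eq:witness}) give
\begin{equation*}
\E\big[1/\psi(S_t)\big]\leq\exp\big(\gamma-\tau\|\theta_{v_t}\|_\F\big).
\end{equation*}
If $\phi$ is aligned, then $Y\sim Q_0$, and so $\E\psi(S_t)\leq(\E g(Y)^2)^{1/2}=1$.

\paragraph{Step 3: summing over the tasks.} Let $\tilde E=\frac1{\tau T}\sum_t\log\psi(S_t)$ be the unclipped loss. Apply Lemma~\ref{lem:dec} with $h_t=1/\psi$, followed by Markov's inequality. Except with probability $e^{-q}$,
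\begin{equation}\label{eq:sound}
\frac1T\sum_t\|\theta_{v_t}\|_\F\leq\tilde E+\frac{T\gamma+6q}{\tau T}\leq\tilde E+84\A .
\end{equation}
If $\phi$ is aligned, the same argument with $h_t=\psi$ gives $\tilde E\leq6q/(\tau T)\leq72\A$, except with probability $e^{-q}$.

\paragraph{Step 4: passing to the true distributions.} Let $\bar\Delta=\frac1T\sum_td_\F(P_t,\bar P)$. Choose nonrandom $f_t\in\F\cup(-\F)$ with $\mathrm{Cov}_{\bar P}(v_t,f_t)\geq d_\F(P_t,\bar P)/(2B)$, and put
\begin{equation*}
W=\frac1T\sum_t\mathrm{Cov}_{\hat\mu}(v_t,f_t)=\frac1{2TM^2}\sum_t\sum_{j,l}\big(v_t(z_j)-v_t(z_l)\big)\big(f_t(z_j)-f_t(z_l)\big).
\end{equation*}
Then $W\leq\frac2T\sum_t\|\theta_{v_t}\|_\F$ and $\E W\geq(1-1/M)\bar\Delta/(2B)\geq\bar\Delta/(4B)$. Changing one $z_j$ changes $W$ by at most $4/M$. By McDiarmid's inequality and Lemma~\ref{lem:scale}, except with probability $e^{-q}$,
\begin{equation*}
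\E W-W\leq\sqrt{8q/M}\leq4\min\{1,\sqrt{\gamma/m}\}\leq8\A .
\end{equation*}
With (\ref{eq:sound}), this gives $\bar\Delta\leq8B(\tilde E+88\A)$. Clipping preserves this bound because $\bar\Delta\leq1$, and it also preserves $\tilde E\leq72\A$. By the triangle inequality, $\frac1T\sum_{t,i}\alpha_{t,i}d_\F(P_t,P_i)\leq(1+\kappa)\bar\Delta$ for all admissible weights.

For an aligned extractor the first claim is trivial, so each extractor contributes at most two exceptional events. The total failure probability is at most $(2+2|\Phi|)e^{-q}\leq\delta$. \qed

\paragraph{Remark} Suppose that a fixed $\phi$ only satisfies $\frac1T\sum_t\chi^2(P_t\|\bar P)\leq\delta\gamma/m$. Since $\E_{Q_0}\psi^2=1$, Cauchy--Schwarz gives
\begin{equation*}
\E[\psi(S_t)\mid z]\leq\prod_j\Big(1+\frac{(w_t(z_j)-1)^2}{T-1}\Big)^{1/2}\leq\exp\Big(\frac1T\sum_j(w_t(z_j)-1)^2\Big).
\end{equation*}
The sum of these exponents over $t$ has mean at most $\delta T\gamma$, so it exceeds $T\gamma$ with probability at most $\delta$. The argument of Step 3 then gives $\hat E(\phi)\leq84\A$ with probability at least $1-2\delta$.

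\section*{Proof of Theorem 2}
For the upper bound, minimize $\hat E$ and apply Theorem~\ref{thm:upper} with $\delta=1/3$ and uniform weights. Here $\gamma\leq2(p+m)/T$, so Lemma~\ref{lem:scale} gives the claim. We now prove the lower bound.

\paragraph{Step 1: the tasks.} Put $a=\frac12\A_\F(m,p/T)$. By Lemma~\ref{lem:scale}, $a<\A_\F(m,p/(2T))$. Take $\mu$ and $\theta$ satisfying (\ref{eq:def}) with $\gamma=p/(2T)$, and multiply $\theta$ by an independent random sign. Then
\begin{equation}\label{eq:prior}
\|\theta\|_\F\geq a\ \text{ almost surely},\qquad \E e^{m\ip\theta{\theta'}}\leq e^{p/(2T)} .
\end{equation}
Let $K=e^p$ and $\calX=\Z^K$, and let $\Phi$ consist of the $K$ coordinate maps. Draw a hidden index $J$ uniformly. Each $\D_t$ is a product measure. For $t\leq\lfloor T/2\rfloor$ and $k\neq J$, its $k$th factor is $(1+\theta_{t,k}/4)\mu$, where the $\theta_{t,k}$ are independent copies of $\theta$. All other factors equal $\mu$.

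Coordinate $J$ is aligned, and all feature density ratios are at most $5/3$. Every other coordinate has misalignment at least
\begin{equation*}
\frac{2\lfloor T/2\rfloor\lceil T/2\rceil}{T^2}\cdot\frac a4\geq\frac a9 .
\end{equation*}

\paragraph{Step 2: the information in one task.} On $\Z^n$, put $L(z)=\E\prod_j(1+\theta(z_j))$ and $\tilde L(z)=\E\prod_j(1+\theta(z_j)/4)$. Let $Y\sim\mu^n$. Form $X$ by keeping each coordinate of $Y$ with probability $1/4$ and otherwise redrawing it from $\mu$. Then $\E[L(X)\mid Y]=\tilde L(Y)$. H\"older's inequality gives $1=\E L\leq(\E\sqrt L)^{2/3}(\E L^2)^{1/3}$. With (\ref{eq:rhc}), we obtain
\begin{equation*}
\KL(\mu^n\|\tilde L\mu^n)\leq\log\E\frac1{\tilde L(Y)}\leq\log\E L^2=\log\E\big(1+\ip\theta{\theta'}\big)^n .
\end{equation*}
By Jensen's inequality, the average of this over $n\sim\text{Poisson}(m)$ is at most $\log\E e^{m\ip\theta{\theta'}}\leq p/(2T)$.

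\paragraph{Step 3: Fano's inequality.} Let $\Proba_k$ be the law of the data given $J=k$. Let $\mathbb Q$ be their law when all $K$ coordinates of the first $\lfloor T/2\rfloor$ tasks are shifted. Given the sample sizes, tasks and coordinates are independent under both laws, and the laws differ only in coordinate $k$. Hence $\KL(\Proba_k\|\mathbb Q)\leq p/4$. By Fano's inequality, any learner returns coordinate $J$ with probability at most $(p/4+\log2)/p\leq1/2$. For some realization of the tasks, its misalignment is therefore at least $a/9$ with probability at least $1/2$. \qed

\section*{Proof of Theorem 3}
The following two bounds are used for both metrics. The first is based on Welch's trace argument \cite{welch}.

\begin{lemma}\label{lem:max}
Let $\theta$ be a random shift of $\mu$ with $\E\cosh(m\ip\theta{\theta'})\leq e^\gamma$.
\begin{enumerate}
\item[(i)] If $\Pi$ is an orthogonal projection of rank at most $N$ in $L^2(\mu)$, then $\E\|\Pi\theta\|\leq C\big((N\gamma)^{1/4}+\sqrt\gamma\big)/\sqrt m$ for a universal $C$.
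\item[(ii)] If $h_1,\dots,h_N$ have $L^2(\mu)$ norm at most $\sigma$, then for every even $k\geq2$,
\begin{equation*}
\E\max_i|\ip\theta{h_i}|\leq\sigma\sqrt{k/m}\,\big(N(e^\gamma-1)\big)^{1/(2k)} .
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
For even $k\geq2$, the series of $\cosh$ gives $\E\ip\theta{\theta'}^k\leq(k/m)^k(e^\gamma-1)$.

(i) View $\E(\Pi\theta)^{\otimes2n}$ as an operator on symmetric $n$-tensors. It has trace $\E\|\Pi\theta\|^{2n}$ and rank at most $\binom{N+n-1}n\leq(e(N+n)/n)^n$. Its squared trace is at most its rank times its squared Hilbert--Schmidt norm. By (\ref{eq:tensor}),
\begin{equation*}
(\E\|\Pi\theta\|)^{4n}\leq\big(e(N+n)/n\big)^n(2n/m)^{2n}(e^\gamma-1).
\end{equation*}
Take $n=\lceil\gamma\rceil$.

(ii) Let $I$ be a maximizing index, and put $\pi_i=\Proba(I=i)$ and $b_i=\E[\,|\ip\theta{h_i}|\mid I=i]/\sigma$. Since $k$ is even, we may keep only the event that both copies have the same index. This gives
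\begin{equation*}
\E\ip\theta{\theta'}^k\geq\sum_i\pi_i^2\,\big\|\E[\theta^{\otimes k}\mid I=i]\big\|^2\geq\sum_i\pi_i^2b_i^{2k},
\end{equation*}
where the last step tests against $(h_i/\sigma)^{\otimes k}$ and uses Jensen's inequality. H\"older's inequality with exponents $2k$, $k/(k-1)$ and $2k$ gives $\sum_i\pi_ib_i\leq(N\sum_i\pi_i^2b_i^{2k})^{1/(2k)}$.
\end{proof}

\paragraph{Part (a).} Let $\mathcal Q_\ell$ be the partition into dyadic cubes of side $2^{-\ell}$. Telescoping over the centres of the cubes gives the standard bound, for any signed measure $\nu$ of total mass zero,
\begin{equation}\label{eq:dyadic}
\sup_{f\in\F}\Big|\int f\,d\nu\Big|\leq2^{-L}|\nu|(\Z)+\sum_{\ell=1}^L2^{-\ell}\sum_{Q\in\mathcal Q_\ell}|\nu(Q)| .
\end{equation}
Let $L\geq0$ be the largest integer with $2^{sL}\leq m^2/\gamma$. For $\nu=\theta\mu$, the inner sum is at most $\|\Pi_\ell\theta\|$, where $\Pi_\ell$ is conditional expectation given $\mathcal Q_\ell$. Lemma~\ref{lem:max}(i) yields
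\begin{equation}\label{eq:wsum}
\A_\F(m,\gamma)\leq2^{-L}+C\sum_{\ell=1}^L2^{-\ell}\Big(\big(2^{s\ell}\gamma/m^2\big)^{1/4}+\sqrt{\gamma/m}\Big).
\end{equation}
The first geometric sum is dominated by its last term if $s>4$, and by its first term if $s<4$. This proves the upper bound.

For the lower bound, let $\mu$ be uniform on $k$ pairs of points, with all mutual distances at least $ck^{-1/s}$. On each pair let $\theta$ equal $(b,-b)$ or $(-b,b)$, independently and with equal probabilities. Then $\|\theta\|_\F\geq cbk^{-1/s}/2$ and
\begin{equation*}
\E\cosh(m\ip\theta{\theta'})=\cosh(mb^2/k)^k\leq e^{m^2b^4/(2k)} .
\end{equation*}
Take $b=1$ and $k=\lceil m^2/\gamma\rceil$ if $s>4$. Take $k=1$ and $b=(\gamma/m^2)^{1/4}$ if $s<4$. The term $\sqrt{\gamma/m}$ comes from Lemma~\ref{lem:scale}.

\paragraph{Part (b).} We use the following theorem of \cite{dgkpp}. On $[n_1]\times[n_2]$ with $n_1\geq n_2$, product distributions can be distinguished from those that are $\varepsilon$-far in total variation from every product, with error probability $e^{-q}$, from
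\begin{equation*}
O\big(n_1^{2/3}n_2^{1/3}q^{1/3}\varepsilon^{-4/3}+(\sqrt{n_1n_2q}+q)\,\varepsilon^{-2}\big)
\end{equation*}
samples. We may assume $Tm\geq8p$, since otherwise the claimed error is a constant. Then $M\geq Tm/2$ except with probability $1/16$.

For each $\phi$ and each $1\leq\ell\leq L$, test whether the task index is independent of the cube of $\mathcal Q_\ell$ that contains $\phi(x)$. Use $q_\ell=p+4+\min\{\ell,L-\ell\}$. Both alphabets have size at most $Tm$, since $2^{sL}\leq Tm^2/p$ and $m\leq p$. The test is therefore valid with
\begin{equation*}
\varepsilon_\ell=C\big((2^{s\ell}Tq_\ell)^{1/4}+\sqrt{q_\ell}\big)/\sqrt{Tm}.
\end{equation*}
We omit tests with $\varepsilon_\ell\geq1$. All tests are correct except with total probability $1/10$. Return any extractor that passes all its tests, as the aligned one does.

A law within $\varepsilon_\ell$ of some product is within $3\varepsilon_\ell$ of the product of its marginals. Averaging (\ref{eq:dyadic}) over $\nu=P_t-\bar P$ thus bounds $\Delta$ by a constant times the right side of (\ref{eq:wsum}), with an extra factor $(1+\min\{\ell,L-\ell\})^{1/2}$ in term $\ell$. The geometric decay absorbs this factor.

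\paragraph{Part (c).} Let $\phi_1,\phi_2$ be the two coordinates of $\calX=\Z^2$. Let $\phi_1$ be uniform on the cube for every task. A measure with $n$ atoms is at distance at least $cn^{-1/s}$ from the uniform law. By convexity of $W_1$ and Jensen's inequality, the expected empirical distance between two nonempty tasks is at least $2b$, where $b=c'm^{-1/s}$. By the law of large numbers for U-statistics, the average exceeds $b$ with probability tending to $1$.

Let $\phi_2$ take two values at distance $b$, with probabilities $(1/3,2/3)$ on odd tasks and $(2/3,1/3)$ on even tasks. All its empirical distances are at most $b$, so it is selected. However, $\Delta(\phi_2)\to b/6$. \qed

\section*{Proof of Theorem 4}

\paragraph{Part (a).} By the packing lemma \cite{haussler,matousek}, a class with at most $C_1n^d$ labellings on $n$ points has, for every $\mu$ and $w\leq1$, a $w$-net in $L^1(\mu)$ of size at most $Cw^{-d}$. Take such nets inside $\F$ for $w=2^{-\ell}$, $\ell\geq1$, and take $\{0\}$ at level $0$. Link each element to a nearest element of the previous level. Level $\ell$ has at most $C2^{d\ell}$ links, each of squared $L^2(\mu)$ norm at most $2^{1-\ell}$. Since $|\theta|\leq1$, Lemma~\ref{lem:max}(ii) gives, for all $L$ and all even $k_\ell\geq2$,
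\begin{equation*}
\A_\F(m,\gamma)\leq2^{-L}+C\sum_{\ell=1}^L\sqrt{k_\ell2^{-\ell}/m}\,\big(2^{d\ell}(e^\gamma-1)\big)^{1/(2k_\ell)} .
\end{equation*}
We make three choices.
\begin{itemize}
\item For $\gamma\leq1$, take $k_\ell=2$ and $2^{-L}\asymp(\gamma/m^2)^{1/(d+2)}$. The terms grow geometrically because $d>2$, and the bound is $O(2^{-L})$.
\item Again for $\gamma\leq1$, let $L\to\infty$. Take $k_\ell=2$ while $2^{d\ell}\gamma\leq1$, and $k_\ell=2d$ afterwards. The terms decay geometrically on both sides of this level, and the bound is $O(\gamma^{1/(2d)}/\sqrt m)$.
\item For $\gamma>1$, let $L\to\infty$ and take $k_\ell=2d\lceil\gamma\rceil$. The bound is $O(\sqrt{\gamma/m})$.
\end{itemize}

\paragraph{Part (b).} Halfspaces induce $O(n^d)$ labellings, so (a) gives the upper bound. By Lemma~\ref{lem:scale}, it remains to obtain the minimum in $r_d$ as a lower bound for $\gamma\leq1$. We use random ridgelets \cite{candes}.

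Let $\mu$ be uniform on the unit ball. Let $\eta$ be supported on $[-1,1]$, with $|\eta|\leq1$ and $\int_0^1\eta>0$, and orthogonal to all polynomials of degree at most $d$. For example, rescale the residual of $\mathbf 1_{[0,1]}$ after projection on these polynomials in $L^2[-1,1]$. Let $u$ be uniform on the unit sphere and let $b$ be uniform on $[-2,2]$, independently. For an amplitude $a\leq1/2$ and a width $w\leq1/4$, put
\begin{equation*}
v(z)=a\,\eta\big((u\cdot z-b)/w\big),\qquad\theta=v-\E_\mu v .
\end{equation*}
Integrating over $b$ gives
\begin{equation*}
\Sigma(z,z'):=\E[v(z)v(z')]=\frac{a^2w}4\,\E\,R\big(u_1\|z-z'\|/w\big),\qquad R(x)=\int\eta(y)\eta(y+x)\,dy .
\end{equation*}
The function $R$ is supported on $[-2,2]$ and is orthogonal to the same polynomials. The density of the first coordinate $u_1$ is smooth on $[-1/2,1/2]$. Its Taylor expansion gives $|\Sigma(z,z')|\leq Ca^2w\min\{1,(w/\|z-z'\|)^d\}$. By (\ref{eq:tensor}),
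\begin{equation*}
\E\ip\theta{\theta'}^2\leq\iint\Sigma^2\,d\mu\,d\mu\leq Ca^4w^{d+2}.
\end{equation*}
Also $|\ip\theta{\theta'}|\leq Ca^2w$. So if $ma^2w\leq1$, then $\E\cosh(m\ip\theta{\theta'})-1\leq Cm^2a^4w^{d+2}$.

Now condition on $|b|\leq1/2$, which multiplies this bound by at most $16$. The density $\varrho$ of $u\cdot z$ under $\mu$ is Lipschitz and bounded below on $[-3/4,3/4]$. Hence $\E_\mu v=O(aw^2)$, and
\begin{equation*}
\ip\theta{\mathbf 1\{u\cdot z>b\}}=aw\Big(\varrho(b)\int_0^1\eta+O(w)\Big)\geq c\,aw
\end{equation*}
when $w$ is below a small constant. Thus $\A_\F(m,\gamma)\geq c\,aw$ whenever, in addition, $ma^2w\leq1$ and $Cm^2a^4w^{d+2}\leq\gamma$.

Let $c_0$ be a small constant. If $m^d\gamma\leq1$, take $a=c_0$ and $w=c_0(\gamma/m^2)^{1/(d+2)}$. Otherwise take $a=c_0(m\gamma^{1/d})^{-1/2}$ and $w=c_0\gamma^{1/d}$. Both choices meet the constraints, and each gives one of the two terms of the minimum.

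\paragraph{Part (c).} Let $\mu$ be uniform on $\{0,1\}^d$. Let $\theta=b\chi$, where $\chi$ is a uniformly random nonconstant $\pm1$ parity and $b^2=\min\{1,d\log2/(2m)\}$. Then $\|\theta\|_\F\geq b/2$. By orthogonality,
\begin{equation*}
\E\cosh(m\ip\theta{\theta'})-1=\frac{\cosh(mb^2)-1}{2^d-1}\leq2^{-d/2}\leq\gamma .
\end{equation*}
This proves the claim. \qed

\paragraph{Remark} Theorem~\ref{thm:minimax} fails in general without overlap. Apart from checking overlap, the proof of its lower bound uses only (\ref{eq:prior}) and the facts that $\theta$ is bounded, has mean zero and is at least $-1$.

Let $m=1$, $d\geq3$ and $T\geq p$. Take a prime $\ell\asymp(T/p)^{1/d}$ with $\ell^d\geq4T/p$. Let $\F$ consist of the affine hyperplanes of $\mathbb F_\ell^d$, let $\mu$ be uniform, and put $\theta=\ell^{-1/2}(\ell\mathbf 1_H-1)$ for a uniformly random hyperplane $H$. Then $\ip\theta{\theta'}\leq1$ if $H=H'$, and $\ip\theta{\theta'}\leq0$ otherwise. There are at least $\ell^d$ hyperplanes, so (\ref{eq:prior}) holds with $a=\ell^{-1/2}/2$. Without overlap the error is therefore at least $c(p/T)^{1/(2d)}$.

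On the other hand, the trace of a hyperplane on a finite set is determined by at most $d$ points that span it. Part (a) thus gives $\A_\F(1,p/T)\leq C(p/T)^{1/(d+2)}$, which is of smaller order.

\end{document}
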